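# The Possible Shapes of Engagement-Diversity Tradeoffs in Social Media

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that must show every user content of every type may lose engagement, and a Pareto frontier records how much. We ask which curves can be such frontiers in the retweet model of Baumann et al., with $T$ content types and diversity levels $0\le\delta\le 1/T$. We give a complete answer: beyond the properties that come from linear programming, a frontier obeys exactly one inequality, which limits its final slope. The inequality follows from a tight bound on the cost of raising diversity from one level to another, a bound that holds for all users simultaneously. Capping the retweet probabilities at $1-c/T$ produces a sharp threshold. For $0<c\le1$ the same inequality characterizes frontiers, whereas for every fixed rational $c>1$, recognizing them is NP-hard when $T$ is part of the input.

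## 1 Introduction

Rules against echo chambers are likely to be adopted gradually. A platform tries a mild diversity requirement, measures the engagement it loses, and then considers a stricter one. The measurement is useful only if it says something about the next step. On a social network this is not obvious, because each feed supplies other feeds and a small adjustment can spread far.

Baumann et al. [2024] provide a model in which this concern can be made precise. Tweets of $T$ types are injected by the platform and spread through retweets, and every user must see at least $\delta\le1/T$ of each type. The fraction $F(\delta)$ of optimal engagement that survives this requirement is the network's *frontier*. They prove a tight worst-case bound on each value $F(\delta)$ and compute frontiers from Twitter data.

A bound on individual values leaves the shape of the curve largely undetermined. For instance, it allows diversity to be free until just below $1/T$, with the entire worst-case loss arriving in the last small step. This leads to our question:

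> *Which curves are the engagement-diversity frontier of some social network?*

### 1.1 Our Approach and Results

Linear programming shows that a frontier is concave, nonincreasing and piecewise linear, with $F(0)=1$. Our main result (Theorem 2) is that such a function on $[0,1/T]$ is a frontier if and only if
$$-F'(1/T)\le T(T-1)\,F(1/T).$$

Necessity comes from a marginal and individual version of the main theorem of Baumann et al. Suppose that every user's average retweet probability is at least $\alpha$ and that all retweet probabilities are at most $\beta$. They show that $F(\delta)\ge1-\kappa\delta$, where $\kappa=\min\{T(1-\alpha/\beta),T-1\}$. We show that, for $\delta\le\delta'\le1/T$, any $\delta$-diverse policy can be replaced by a $\delta'$-diverse one under which *every user* keeps at least a $(1-\kappa\delta')/(1-\kappa\delta)$ fraction of their engagement (Theorem 1). The endpoint $1/T$ matters: almost all engagement can disappear immediately beyond it (Proposition 1).

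We then ask which frontiers occur for given $\alpha$ and $\beta$. If $\beta\ge1-1/T$ and the data are rational, one inequality again gives the answer, and undirected networks suffice (Theorem 3). Lower caps behave very differently. With $\alpha=0$ and $T$ part of the input, recognizing frontiers is NP-hard for $\beta=1-c/T$ with any fixed rational $c>1$, and also for any fixed rational $\beta\in(0,1)$ (Theorem 4). Roughly, the breakpoints of a frontier can reveal how users divide their followees among types, and these shares must fit together as in a packing problem.

### 1.2 Related Work

The model, the bound $F(\delta)\ge1-\kappa\delta$ and its tight example are due to Baumann et al. [2024]. Our proof of Theorem 1 uses the idea behind their $\delta$-exact policy, which is to add a constant to all exposures. Starting from a positive diversity level, the required addition can exceed the budget, and we use a fixed-point argument to decide where to cut back.

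Matakos et al. [2018] and Vendeville et al. [2022] optimize exposure diversity under other propagation models. Borgs et al. [2023] show, in a bandit model, that a natural diversity constraint can fall disproportionately on users with minority interests. This is one reason to seek guarantees for each user.

The shape of a frontier has received more attention in fair classification. Menon and Williamson [2017] prove a convexity property, and Tang et al. [2023] study continuity and sharp declines. Their settings have no propagation between users. We are not aware of an earlier characterization of frontiers in the retweet model.

The packing problem behind Theorem 4 is a discrete form of *complete mixability* [Wang and Wang 2011], a matrix version of which is known to be NP-complete [Haus 2015]. We use a standard encoding of Partition [Karp 1972]. The new step is to recover the packing from the frontier of an arbitrary network.

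## 2 Model and Machinery

We first recall the model of Baumann et al. and then describe optimal engagement through a fixed-point equation. Vector inequalities are componentwise, and $a^+=\max\{a,0\}$.

### 2.1 Definitions

**Instances.** An instance has $n$ users, a directed follower graph and $T\ge2$ types. User $i$ retweets type $t$ with probability $p_{ti}\in[0,1)$, and these probabilities are not all zero. Let $W_{ij}$ be the reciprocal of the number of users that $i$ follows if $i$ follows $j$, and $0$ otherwise. The type matrices are $(A_t)_{ij}=W_{ij}p_{tj}$.

For each user, fix a *favorite* type $f_i$ maximizing $p_{ti}$, and write
$$m_i=p_{f_ii},\qquad s_i=\sum_{t\ne f_i}p_{ti},\qquad M=\operatorname{diag}(m_1,\dots,m_n).$$
An instance has *cap* $\beta\in(0,1)$ if all $m_i\le\beta$. For $0\le\alpha\le\beta$, it is an *$(\alpha,\beta)$-instance* if, in addition, $\frac1T\sum_tp_{ti}\ge\alpha$ for all $i$. With $\kappa=\min\{T(1-\alpha/\beta),T-1\}$, such an instance satisfies
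$$\sum_tp_{ti}\ge(T-\kappa)m_i\quad\text{for all }i.\tag{1}$$
Every instance is a $(0,\beta)$-instance for some $\beta$, and then $\kappa=T-1$.

**Policies and states.** A policy injects amounts $b_{ti}\ge0$ subject to the budgets $\sum_tb_{ti}\le1$. Its limiting state is $x_t=\sum_{k\ge0}A_t^kb_t$. We call such states *attainable*. Thus $x$ is attainable exactly when $(x_t-A_tx_t)_t$ is a policy.

**Engagement and diversity.** The engagement of user $i$ is $r_i(x)=\sum_tp_{ti}x_{ti}$. A state is *$\delta$-diverse* if all $x_{ti}\ge\delta$. Since $\sum_tA_tx_t=Wr(x)$, an attainable state satisfies
$$\sum_tx_{ti}\le1+(Wr(x))_i,\tag{2}$$
with equality exactly when user $i$'s budget is exhausted. Applying (2) to the user with the largest total exposure shows that all $x_{ti}\le1/(1-\beta)$.

**Frontiers.** Let $\mathrm{OPT}^\delta$ be the maximum of $\sum_ir_i(x)$ over attainable $\delta$-diverse states. It is additive over disjoint unions of instances. Injecting favorites shows that $\mathrm{OPT}^0\ge\sum_im_i>0$. Uniform injection shows that every $\delta\le1/T$ is feasible, and we follow Baumann et al. in working on this range. The *frontier* is
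$$F(\delta)=\mathrm{OPT}^\delta/\mathrm{OPT}^0,\qquad 0\le\delta\le1/T.$$

A *curve* is a continuous, concave, nonincreasing function on $[0,1/T]$ with finitely many linear pieces and value $1$ at $0$. It is *rational* if its breakpoints and slopes are rational. Every frontier is a curve, because $\mathrm{OPT}^\delta$ is the value of a linear program whose constraints tighten linearly with $\delta$. We write $F'(1/T)$ for the slope of the last piece.

### 2.2 Optimizing Exposure to Favorite Types

Suppose that each user $j$ sees $u_j$ units of their favorite type and retweets nothing else. Then user $i$ receives
$$o_{ti}(u)=\sum_{j:f_j=t}W_{ij}m_ju_j$$
units of type $t$ through retweets. If the platform covers $i$'s shortfalls in the other types and spends the rest on $f_i$, then $i$'s exposure to $f_i$ is
$$\begin{aligned}\Psi_\delta(u)_i&=1+o_{f_ii}(u)-\sum_{t\ne f_i}(\delta-o_{ti}(u))^+\\&=1-(T-1)\delta+o_{f_ii}(u)+\sum_{t\ne f_i}\min\{\delta,o_{ti}(u)\}.\end{aligned}\tag{3}$$
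For a given cap $\beta$, put
$$U(\delta)=\frac{1-(T-1)\delta}{1-\beta}.$$
Let $\mathcal U$ be the set of concave, nonincreasing, $\frac{T-1}{1-\beta}$-Lipschitz functions $\phi$ on $[0,1/T]$ with $1-(T-1)\delta\le\phi(\delta)\le U(\delta)$. This set is convex, and it is compact in the uniform norm by the Arzelà–Ascoli theorem.

**Lemma 1.** *In an instance with cap $\beta$, the map $\Psi_\delta$ has a unique fixed point $u(\delta)$ for each $\delta\in[0,1/T]$. Each function $u_i$ belongs to $\mathcal U$, and*
$$0\le\mathrm{OPT}^\delta-\sum_im_iu_i(\delta)\le\frac1{1-\beta}\sum_{k\ge0}\mathbf 1^\top(MW)^ks.$$
*In particular, $\mathrm{OPT}^\delta=\sum_im_iu_i(\delta)$ if each user retweets at most one type.*

*Proof.* The second line of (3) gives
$$\Psi_\delta(v)-\Psi_\delta(u)\le WM(v-u)^+.\tag{4}$$
Hence $\Psi_\delta$ is a $\beta$-contraction in the maximum norm. By (3), applying it pointwise in $\delta$ maps $\mathcal U^n$ into itself. The Lipschitz constant is preserved because $(T-1)+\beta\frac{T-1}{1-\beta}=\frac{T-1}{1-\beta}$, and the upper bound is preserved because $1-(T-1)\delta+\beta U=U$. Iterating shows that $u_i\in\mathcal U$.

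For the lower bound on $\mathrm{OPT}^\delta$, inject $(\delta-o_{ti}(u))^+$ of each type $t\ne f_i$ and spend the rest on $f_i$. If all nonfavorite probabilities were zero, the limiting state would be $x_{f_ii}=u_i\ge\delta$ and $x_{ti}=\max\{\delta,o_{ti}(u)\}$ for $t\ne f_i$. Restoring those probabilities can only increase the state.

For the upper bound, let $x$ be attainable and $\delta$-diverse. Put $v_i=x_{f_ii}$ and $K=1/(1-\beta)$. The differences $(A_tx_t)_i-o_{ti}(v)$ are nonnegative, and their sum over $t$ is at most $K(Ws)_i$. Each type $t\ne f_i$ requires an injection of at least $(\delta-(A_tx_t)_i)^+$. Therefore $v\le\Psi_\delta(v)+KWs$.

Let $h=M(v-u)^++Ks$. By (4), $v-u\le Wh$, so $h\le MWh+Ks$ and thus $h\le K\sum_k(MW)^ks$. The bound follows from $r(x)\le Mv+Ks\le Mu+h$. ∎

## 3 Theoretical Bounds on the Marginal Cost of Diversity

We now bound the loss from tightening a requirement that is already in force.

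**Theorem 1.** *Fix an $(\alpha,\beta)$-instance and $0\le\delta\le\delta'\le1/T$. For every attainable $\delta$-diverse state $x$, there is an attainable $\delta'$-diverse state $z$ such that*
$$r_i(z)\ge\frac{1-\kappa\delta'}{1-\kappa\delta}\,r_i(x)\quad\text{for every user }i.$$
*Consequently, $F(\delta)/(1-\kappa\delta)$ is nondecreasing on $[0,1/T]$.*

Taking $\delta=0$ and summing over users recovers the bound of Baumann et al. Their empty-graph example has frontier $1-\kappa\delta$, so the factor is tight for every pair $\delta,\delta'$.

*Proof.* Set
$$\lambda=\frac{1-\kappa\delta'}{1-\kappa\delta},\qquad\varepsilon=\frac{\delta'-\delta}{1-\kappa\delta},$$
so that $\lambda\delta+\varepsilon=\delta'$ and $1-\lambda=\kappa\varepsilon$. Define a target state by $y_{ti}=\lambda x_{ti}+\varepsilon$. It is $\delta'$-diverse and satisfies $A_ty_t\le y_t$, but it may violate the budgets.

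Consider the box of states $z$ with $\delta'\le z_{ti}\le y_{ti}$. For $z$ in this box, let $\ell_{ti}=\max\{\delta',(A_tz_t)_i\}$. Then $\ell\le y$, and $T\delta'\le1$ implies $\sum_t\ell_{ti}\le1+(Wr(z))_i$. For each user $i$, the segment from $(\ell_{ti})_t$ to $(y_{ti})_t$ therefore contains a unique point with coordinate sum
$$\min\Big\{\sum_ty_{ti},\ 1+(Wr(z))_i\Big\}.$$
These points define a continuous map from the box to itself. By Brouwer's theorem it has a fixed point $z$. By construction $z$ is attainable and $\delta'$-diverse, and each user either reaches the target in all types or exhausts their budget.

Let $D=r(z)-\lambda r(x)$. If user $i$ reaches the target, then
$$D_i=\varepsilon\sum_tp_{ti}.\tag{5}$$
If $i$ exhausts the budget, then (2) gives
$$\sum_t(y_{ti}-z_{ti})\le\lambda\big(1+(Wr(x))_i\big)+T\varepsilon-1-(Wr(z))_i=(T-\kappa)\varepsilon-(WD)_i.$$
Each unit of shortfall from the target costs at most $m_i$ in engagement, so
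$$D_i\ge\varepsilon\Big(\sum_tp_{ti}-(T-\kappa)m_i\Big)+m_i(WD)_i.\tag{6}$$
Suppose that the smallest coordinate $D_i$ is negative. Then (5) does not hold, so (6) and (1) give $D_i\ge m_i(WD)_i\ge m_iD_i>D_i$. This contradiction proves $D\ge0$. ∎

Some networks can support diversity above $1/T$, but no comparable guarantee holds there.

**Proposition 1.** *For every $T\ge2$ and $\zeta>0$, there are a four-user instance and a feasible level $\delta\in(1/T,1/T+\zeta)$ with $\mathrm{OPT}^{1/T}\ge(1-\zeta)\mathrm{OPT}^0$ and $\mathrm{OPT}^\delta\le\zeta\,\mathrm{OPT}^0$.*

*Proof.* Let $\xi>0$ be small. Users 1 and 2 follow each other. They retweet type 1 with probability $1-\xi^2$ and every other type with probability $1-\xi$. User 3 follows both of them and retweets only type 2, with probability $\xi^2$. User 4 follows user 3 and never retweets.

Let $\bar b_t$ be the average injection of type $t$ to users 1 and 2. Their average exposure is $\bar b_1/\xi^2$ for type 1 and $\bar b_t/\xi$ for $t\ge2$. Total engagement is therefore $2\xi^{-2}(\bar b_1+O(\xi))$. Diversity $1/T$ is achieved with $\bar b_1\ge1-\xi$ by giving these two users $\xi/T$ of each type $t\ge2$ and injecting uniformly to users 3 and 4.

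Now take $\delta=(1+\xi^2+\xi(1-\xi)^2)/T$. User 4's total exposure is at most $1+\xi^2+\xi(1-\xi)\bar b_2$. Thus $\delta$-diversity forces $\bar b_2\ge1-\xi$, and hence $\bar b_1\le\xi$.

To see that $\delta$ is feasible, give users 1 and 2 an injection of $1-\xi$ of type 2 and $\xi/(T-1)$ of every other type, and give user 3 a unit of type 2. For small $\xi$, these three users see at least $(1-\xi)/(T-1)\ge\delta$ of every type. User 4's shortfalls total exactly 1. Letting $\xi\to0$ finishes the proof. ∎

## 4 Characterizing the Engagement-Diversity Frontier

By Theorem 1, the left derivative of $F(\delta)/(1-\kappa\delta)$ at $1/T$ is nonnegative. That is,
$$-F'(1/T)\,(1-\kappa/T)\le\kappa F(1/T).\tag{7}$$
Our main result says that, for unrestricted instances, there is no further constraint.

**Theorem 2.** *A function $F$ on $[0,1/T]$ is the frontier of an instance with $T$ types if and only if it is a curve and $-F'(1/T)\le T(T-1)F(1/T)$. The instance can always be chosen to have cap $1-1/T$.*

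This determines exactly what one measurement predicts. Given $F(\delta)$ and $0<\delta<\delta'\le1/T$, the possible values of $F(\delta')$ are precisely those with
$$\frac{1-(T-1)\delta'}{1-(T-1)\delta}F(\delta)\le F(\delta')\le1-\frac{\delta'}{\delta}\big(1-F(\delta)\big).$$
The bounds follow from Theorem 1 and concavity, and Theorem 2 realizes every value between them by a curve with at most two pieces. For example, with four types, a loss of 10% at $\delta=0.24$ implies a loss below 20% at $\delta=0.25$, where the worst-case bound allows 75%.

We construct frontiers from the *hinges*
$$H_d(\delta)=\min\Big\{1,\frac{1-\kappa\delta}{1-\kappa d}\Big\},\qquad 0\le d\le1/T.$$

**Lemma 2.** *For $\kappa>0$, every curve satisfying (7) is a finite convex combination of hinges. If the curve and $\kappa$ are rational, the weights and hinge locations can be taken rational.*

*Proof.* Write $F(\delta)=1-\sum_k\sigma_k(\delta-d_k)^+$ with $\sigma_k>0$ and $0\le d_k<1/T$. Since $H_d(\delta)=1-(\delta-d)^+/(1/\kappa-d)$, we give $H_{d_k}$ the weight $\sigma_k(1/\kappa-d_k)$. One minus the total weight equals $F(1/T)+(1/\kappa-1/T)F'(1/T)$, which is nonnegative by (7). We give this remainder to $H_{1/T}\equiv1$. ∎

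*Proof of Theorem 2.* Necessity is (7) with $\kappa=T-1$.

For sufficiency, fix $d\in[0,1/T]$. Take $T$ users who all follow one another, where user $t$ retweets only type $t$, with probability $(T-1)d$. Add any number of *listeners*, who follow users $2,\dots,T$, have no followers, and retweet only type 1. For a constant vector with entries $u$, the fixed-point equation of every user is
$$u=1-(T-1)(\delta-du)^+,$$
and $u=H_d(\delta)$ solves it. By Lemma 1, $\mathrm{OPT}^\delta=H_d(\delta)\sum_im_i$.

By choosing the number of listeners and their probabilities in $[0,1-1/T]$, we can make $\sum_im_i$ equal to any real number that is at least $T$. Take one such component for each hinge of positive weight in Lemma 2, with $\sum_im_i$ proportional to that weight. The disjoint union has frontier $F$. ∎

A different construction respects a lower bound on average retweet probabilities.

**Theorem 3.** *Let $\alpha,\beta$ be rational, with $0\le\alpha\le\beta$ and $1-1/T\le\beta<1$. A rational curve is the frontier of an $(\alpha,\beta)$-instance if and only if it satisfies (7). The graph can be chosen undirected, with all users having the same retweet probabilities up to a permutation of the types.*

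In this construction the retweet probabilities depend only on $\alpha$, $\beta$ and $T$. The shape of the frontier comes from the sizes of the communities and from how often their members follow users with a different favorite.

*Proof.* We have already shown necessity. If $\kappa=0$, then (7) forces $F\equiv1$, and one user with all probabilities $\beta$ suffices. Otherwise, let $\gamma=\beta(1-\kappa/(T-1))\in[0,\beta)$. Every user will retweet their favorite type with probability $\beta$ and each other type with probability $\gamma$. The average is $\beta(T-\kappa)/T\ge\alpha$.

Fix a rational $q\in[0,1/(T-1)]$ and a positive integer $Q$ such that $qQ$ is an integer. A *community* has users $(t,h,j)\in[T]\times\{0,1\}\times\mathbb Z_Q$, where $t$ is the favorite. For $t\ne t'$, join $(t,0,j)$ and $(t',1,j')$ if $(j'-j)\bmod Q<qQ$. For $t=t'$, use the threshold $(1-(T-1)q)Q$ instead. Each user has $Q$ neighbors, and each type other than their own favorite is the favorite of a $q$ fraction of them.

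The instance is invariant under permuting types together with favorites, under shifting $j$, and under $(t,h,j)\mapsto(t,1-h,-j)$. Extra injection never lowers exposure. By averaging over these symmetries, we may therefore restrict to policies that inject some $\tau\in[0,1/(T-1)]$ of each nonfavorite type and spend the rest on the favorite.

Under such a policy, every user sees the same amount $v$ of their favorite and the same amount $y$ of each other type. Their engagement is $r=\beta v+(T-1)\gamma y$, and (2) gives $v+(T-1)y=1+r$. Hence
$$r=\frac{\beta}{1-\beta}(1-\kappa y).\tag{8}$$

Given a rational $d\in[0,1/T]$, choose
$$v_0=\frac{1-(T-1)(1-\gamma)d}{1-\beta},\qquad q=\frac{(1-\gamma)d}{\beta v_0-\gamma d}.$$
Since $\beta\ge1-1/T$, we have $v_0\ge1$ and $\beta v_0\ge(T-1)d$. The denominator of $q$ is thus positive and at least $(T-1)(1-\gamma)d$, so $q$ is admissible.

In the state $(v,y)=(v_0,d)$, retweets supply $q\beta v_0+(1-q)\gamma d=d$ of each nonfavorite type, and (2) holds with equality. This is therefore the limiting state for $\tau=0$. Now $y$ is affine in $\tau$ and exceeds $1/T$ at $\tau=1/(T-1)$. So $y$ takes all values in $[d,1/T]$ and none below $d$.

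The diversity requirement on the favorite type also holds at these states, because $v=1+r-(T-1)y\ge1/T$ whenever $y\le1/T$. By (8), the optimum has $y=\max\{d,\delta\}$. The community thus has frontier $H_d$ and a rational value of $\mathrm{OPT}^0$. Suitable numbers of disjoint copies realize the rational weights of Lemma 2. ∎

## 5 The Frontier under Lower Caps

Given $T$ in unary and a rational curve on $[0,1/T]$, the *recognition problem* asks whether the curve is the frontier of an instance with $T$ types and cap $\beta$. The number of users is unrestricted.

**Theorem 4.** *For a fixed rational $c>0$ and cap $\beta=1-c/T$, with inputs $T>c$, recognition takes polynomial time if $c\le1$ and is NP-hard if $c>1$. It is also NP-hard for every fixed rational cap $\beta\in(0,1)$. All three statements remain true for recognizing uniform limits of such frontiers.*

The proof relies on a structural lemma for curves that meet the bound of Theorem 2 with equality. Fix $T$ and $\beta$. A *profile* consists of weights $w_0,\dots,w_{T-1}\ge0$ with sum at most 1 and functions $\phi_0,\dots,\phi_{T-1}\in\mathcal U$. Its *exposure function* is
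$$u(\delta)=1+\beta w_0\phi_0(\delta)-\sum_{t=1}^{T-1}\big(\delta-\beta w_t\phi_t(\delta)\big)^+.$$
As in Lemma 1, $u\in\mathcal U$. By (3) and the convexity of $\mathcal U$, each function $u_i$ of Lemma 1 is the exposure function of a profile, with index $0$ standing for the favorite type.

**Lemma 3.** *Let $F$ be a uniform limit of frontiers of instances with $T$ types and cap $\beta$. Suppose that $F(\delta)/(1-(T-1)\delta)$ is constant on $[\delta_*,1/T]$ for some $\delta_*<1/T$. Then there is a random profile with $F(\delta)=\mathbb E[u(\delta)/u(0)]$ for all $\delta$. In particular, $F\le U$.*

*Proof.* In each instance of the approximating sequence, apply the construction of Theorem 1 to an optimal $\delta_*$-diverse state, with $\kappa=T-1$ and $\delta'=1/T$. The constants $\lambda$ and $\varepsilon>0$ do not depend on the instance. Along the sequence,
$$\mathbf 1^\top D\le\mathrm{OPT}^{1/T}-\lambda\mathrm{OPT}^{\delta_*}=o(\mathrm{OPT}^0).$$

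We have $0\le D_i\le T\varepsilon$, where the upper bound follows from $z\le y$. Each of (5) and (6) therefore implies $D_i\ge\varepsilon s_i+m_i(WD)_i/T$. Iterating gives $D\ge\varepsilon T^{-k}(MW)^ks$, so $\mathbf 1^\top(MW)^ks=o(\mathrm{OPT}^0)$ for each fixed $k$. We also have
$$\mathbf 1^\top(MW)^ks\le T\beta^k\sum_im_i\le T\beta^k\,\mathrm{OPT}^0.$$
By dominated convergence, the error term of Lemma 1 is $o(\mathrm{OPT}^0)$.

Thus $F$ is the limit of $\sum_im_iu_i(\delta)/\sum_im_iu_i(0)$. This ratio is the expectation of $u_i(\delta)/u_i(0)$ when $i$ is drawn with probability proportional to $m_iu_i(0)$. Profiles form a compact metric space, on which $u(\delta)/u(0)$ is continuous. A weak subsequential limit of these distributions is the required random profile. Finally, $u\le U$ and $u(0)\ge1$ give $F\le U$. ∎

The lemma shows that the cap in Theorem 2 cannot be lowered for any $T$. If $\beta<1-1/T$, take $\kappa=T-1$ and $\beta/(T-1)<d<1/T$. Then $H_d(d)=1>U(d)$, so $H_d$ is not a frontier under cap $\beta$.

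*Proof of Theorem 4.* For $c\le1$, it suffices to test the inequality of Theorem 2. This also handles limits, because monotonicity of $F(\delta)/(1-(T-1)\delta)$ is preserved under limits.

For hardness we reduce from Partition: given positive integers $z_1,\dots,z_N$ with even sum $2Z$, does some subset sum to $Z$? We construct a curve that is a frontier if the answer is yes, and is not a limit of frontiers if the answer is no.

**Encoding the numbers.** Let $R=2NZ+1$, and for $k=1,\dots,N$ put
$$a_{2k-1}=R(N+1)^{k-1},\qquad a_{2k}=a_{2k-1}+z_k.$$
These numbers total $2B$, where $B=Z+R\sum_k(N+1)^{k-1}$. A solution of Partition splits them into two lists of $N$ numbers, each with sum $B$.

Conversely, suppose that $N$ of these numbers, with repetition allowed, sum to $B$. Their $z$-parts total less than $R$, so reducing modulo $R$ shows that they total $Z$. Uniqueness of expansions in base $N+1$ then shows that each pair $\{a_{2k-1},a_{2k}\}$ is used exactly once. This gives a solution of Partition.

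**The curve.** Choose $T=N+L+1$ with $L\ge1$ and $\beta\le L(1-\beta)$. For fixed $\beta$, a constant $L$ works. For $\beta=1-c/T$, any integer $T>\max\{c,N+1,cN/(c-1)\}$ works. In both cases we can take $T=O(N)$. Put
$$\eta=\frac{\beta}{10T^2B},\qquad\theta=1-2T\eta,\qquad g_k=\frac{\eta a_k}{B},\qquad g_*=\frac{1-\eta}{L}.$$
Then $g_k\le2\eta$, $g_*\ge1/(2T)$ and $\frac12\sum_kg_k+Lg_*=1$. Define $F(\delta)$ by
$$F(\delta)=1-\frac12\sum_{k=1}^{2N}\big(\delta-\beta g_kF(\delta)\big)^+-L\big(\delta-\beta g_*F(\delta)\big)^+.\tag{9}$$
The contraction argument of Lemma 1 gives a unique solution, which lies in $\mathcal U$ and equals 1 near 0.

The ratio $\delta/F(\delta)$ is strictly increasing, so the terms of (9) become positive in increasing order of their $g$-values. Between these events, (9) is a linear equation in $\delta$ and $F(\delta)$. Hence $F$ is a rational curve that can be computed in polynomial time.

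Let $\delta_*$ solve $\delta_*=\beta g_*U(\delta_*)$. Since $\beta g_*<1-\beta$, we have $\delta_*<1/T$, and so $\delta_*\ge\beta/(2T^2)>2\eta$. On $[\delta_*,1/T]$, the function $U$ solves (9), so $F=U$ there. Every breakpoint other than $\delta_*$ satisfies $\delta=\beta g_kF(\delta)\le2\eta$ for some $k$. Evaluating (9) at $2\eta$ gives
$$F(2\eta)=1-2N\eta+\beta\eta F(2\eta)\le1-2N\eta+\beta\eta.\tag{10}$$

**From a partition to a network.** For $j=1,2$, let $w^j_1,\dots,w^j_{T-1}$ consist of the $N$ values $g_k$ from the $j$th list and $L$ copies of $g_*$. These weights sum to 1. Let $Q$ be a common denominator of all the weights.

Identify the types with $\mathbb Z_T$, and create a group of $Q$ users for each pair $(f,j)\in\mathbb Z_T\times\{1,2\}$. Its members retweet only type $f$, with probability $\beta$. For each $t=1,\dots,T-1$, they follow $Qw^j_t$ members of each of the groups $(f+t,1)$ and $(f+t,2)$.

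Assign to the members of group $(f,j)$ the value
$$u^j(\delta)=1-\sum_t\big(\delta-\beta w_t^jF(\delta)\big)^+.$$
By (9), $(u^1+u^2)/2=F$, so this assignment is the fixed point of $\Psi_\delta$. Lemma 1 gives $\mathrm{OPT}^\delta=\beta nF(\delta)$, and the frontier is $F$.

**From networks to a partition.** Suppose that $F$ is a uniform limit of frontiers with cap $\beta$, and take the random profile of Lemma 3. Almost surely it has two properties.

1. We have $u(0)=1$ and $u(\delta_*)=U(\delta_*)$. This is because $u(\delta_*)/u(0)\le U(\delta_*)$ holds with equality in expectation.
2. The function $u$ is constant on the first piece of $F$ and affine on every piece. This is because $u$ is concave and nonincreasing with expectation $F$.

Fix a profile with both properties and with $u(2\eta)\le F(2\eta)$. Write $o_t=\beta w_t\phi_t$. The first property gives $w_0=0$ and
$$\sum_{t=1}^{T-1}\min\{\delta_*,o_t(\delta_*)\}=\beta U(\delta_*).$$
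Since $o_t\le\beta w_tU$, this forces $\sum_tw_t=1$ and $o_t(\delta_*)=\beta w_tU(\delta_*)\le\delta_*$ for all $t$.

For $t\ge1$, the strictly increasing function $\delta-o_t(\delta)$ therefore has a unique zero $\delta_t\in[0,\delta_*]$. Its positive part is convex, vanishes up to $\delta_t$, and has slope at least 1 afterwards. These positive parts sum to $1-u$. By the second property, $\delta_t$ is positive and is a breakpoint of $F$.

If $\delta_t=\delta_*$, then $w_t=g_*$. Let $S$ be the set of the remaining indices $t\ge1$. For $t\in S$, there is an index $k(t)$ with
$$\beta w_t\phi_t(\delta_t)=\delta_t=\beta g_{k(t)}F(\delta_t)\le2\eta.$$
All functions in $\mathcal U$ are at least $\theta$ on $[0,2\eta]$. Hence $w_t\le g_{k(t)}/\theta\le4\eta$, and so $0\le\sum_{t\in S}w_t\le4T\eta<g_*$. On the other hand,
$$\sum_{t\in S}w_t=1-(T-1-|S|)g_*=\eta+(|S|-N)g_*.$$
It follows that $|S|=N$ and $\sum_{t\in S}w_t=\eta$. In particular, $\sum_{t\in S}g_{k(t)}\ge\theta\eta$.

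For the reverse estimate, note that $u(2\eta)=1-2N\eta+\sum_{t\in S}o_t(2\eta)$. By (10) and our choice of profile, $\sum_{t\in S}o_t(2\eta)\le\beta\eta$. Since $o_t$ is concave, nonnegative and nonincreasing on $[0,1/T]$,
$$o_t(2\eta)\ge\theta\,o_t(0)\ge\theta\delta_t\ge\theta^2\beta g_{k(t)}.$$
Combining the two estimates gives
$$\theta B\le\sum_{t\in S}a_{k(t)}\le B/\theta^2.$$
As $1-\theta\le1/(10B)$, the only integer in this interval is $B$. We have found $N$ of the numbers, with repetition allowed, that sum to $B$, so the Partition instance has a solution. ∎

## 6 Discussion

Within this model, tightening a diversity requirement gradually is safe up to $1/T$. The engagement lost per unit of diversity is at most $T(T-1)$ times the current optimum, whatever the network. Without information about the network, Theorem 2 shows that nothing further can be assumed about the curve beyond its linear-programming properties.

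Our results have limitations. They rely on linear dynamics and fixed retweet probabilities, and the networks we construct are not meant to resemble real ones. Theorem 1 supplies a policy that protects every user, but a platform that maximizes total engagement need not choose that policy. The reduction in Theorem 4 uses numbers of high precision and a growing number of types, so it says nothing about recognition for fixed $T$ or up to a fixed error.

Two questions remain open. We do not know whether recognition under a low cap is in NP, since we have no bound on the number of users required. We also do not know which frontiers are possible beyond $1/T$, where Proposition 1 shows that a single user's feed can dictate the policy of the whole platform.
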